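# A Short Convergence Analysis of a Regularized Newton Method for Inverse Singular Value Problems, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Bai introduced a regularized Newton method, based on directional derivatives and a Wolfe line search, for the inverse singular value problem. We give a short, self-contained proof of their main convergence theorem. If the iterates accumulate at a solution where all limiting Jacobians are nonsingular, then they converge to it. The rate is quadratic provided that the line search tries the unit step first and its sufficient decrease parameter is less than 1/2. These two standard provisos are absent from the original statement, which is false without either one. Multiple and zero singular values are allowed, the original density hypothesis is dropped, and no result on semismoothness or on the perturbation of singular vectors is used. We also show that nonsingularity at an accumulation point does not make that point a solution, contrary to one clause of their global theorem. We recover this conclusion when the singular values at the point are distinct and positive, or when the Newton equations are eventually unregularized and solved exactly.

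**Keywords** Inverse singular value problem, nonsmooth Newton method, Rayleigh quotient, Wolfe conditions, quadratic convergence

**AMS subject classification.** 65F18, 65H10, 15A18, 49J52

## 1 Introduction

Matrices with prescribed singular values are needed, for instance, in signature sequence design [21] and in circuit simulation [17]. The parameterized form of the problem is due to Chu [1].

**ISVP:** *The data are real $m\times n$ matrices $A_0,\dots,A_n$, with $m\ge n$, and numbers $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$. Let $\sigma_1(c)\ge\dots\ge\sigma_n(c)$ be the singular values of $A(c):=A_0+\sum_{i=1}^n c_iA_i$. Determine $c\in\mathbb R^n$ with $\sigma_i(c)=\sigma_i^*$ for every $i$.*

Most Newton-type methods for the ISVP are local [1, 3, 22]. Ma and Bai [9] rewrote the problem as a regularized nonsmooth equation $w(z)=0$ and combined Pang's directional derivative-based Newton method [12] with a line search. Their main result [9, Theorem 4.8] concerns an accumulation point $\bar z$ of the iterates at which $w$ vanishes and all limiting Jacobians of $w$ are nonsingular. It also assumes that
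$$\mathcal D:=\{c\in\mathbb R^n:\ \sigma_1(c)>\dots>\sigma_n(c)\}$$
is dense. The conclusion is that the iterates converge to $\bar z$ quadratically, eventually with unit steps. Yu, Wang, Shen and Li [23] recently discussed this theorem and proved a counterpart for a different algorithm, using an error bound for the singular value decomposition.

The proof in [9] rests on the strong semismoothness of singular values, due to Sun and Sun [19, 20], and on a long estimate involving perturbed singular vectors. The shortest alternative that we can assemble from the literature still needs the theorem of Sun and Sun, a composition rule [4], Qi's representation of directional derivatives [14], and the local analysis of inexact and damped semismooth Newton methods [2, 10, 14, 15]. The framework of [6] avoids semismoothness, but assumes an approximation property in its place.

Our proof quotes none of these results. It derives a single inequality,
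$$\|z+d-\bar z\|\le\kappa\big(\|w(z)+w'(z;d)\|+\|z-\bar z\|^2\big)\qquad(z\text{ near }\bar z,\ d\text{ arbitrary}).$$
At points of differentiability, this comes from the identity $N=NN^\dagger N$ for the pseudoinverse. Convexity extends it to all other points. The theorem then follows by taking $d=0$ and taking $d$ to be the Newton direction. The density of $\mathcal D$ is not needed.

The statements in [9] cannot all be proved as written, and we depart from them in two ways.

1. Quadratic convergence requires that the unit step be taken whenever it is admissible, and that the sufficient decrease parameter be less than $1/2$. These conventions are customary [11], but are not stated in [9]. Neither can be omitted (Example 6.1). With them, we prove all of [9, Theorem 4.8].
2. Part (c) of the global result [9, Theorem 4.7] claims that nonsingularity at an accumulation point forces it to be a zero of $w$. This is false, as is the same clause of [9, Theorem 5.2] (Example 6.2). We prove the other parts of [9, Theorem 4.7] as stated. We obtain the conclusion of (c) if the singular values at the accumulation point are distinct and positive (Theorem 4.4), or if the Newton equations are eventually unregularized and solved exactly (Theorem 5.2).

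Section 2 proves two lemmas about $w$. Section 3 recalls the method, and Section 4 analyzes it. Section 5 treats the hybrid method of [9], and Section 6 contains the counterexamples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. As in [9], define $g:\mathbb R^n\to\mathbb R^n$ and $w:\mathbb R^{n+1}\to\mathbb R^{n+1}$ by
$$g_j(c):=\sum_{i=1}^j\big(\sigma_i(c)-\sigma_i^*\big),\qquad w(z):=\begin{bmatrix}\epsilon\\ g(c)+\epsilon c\end{bmatrix},\qquad z=(\epsilon,c).\tag{1}$$
The zeros of $w$ are the points $(0,c)$ for which $c$ solves the ISVP.

The symmetric matrix
$$B(c):=\begin{bmatrix}0&A(c)\\A(c)^T&0\end{bmatrix}$$
is affine in $c$. Its eigenvalues are $\pm\sigma_i(c)$, together with $m-n$ zeros. Weyl's inequality and Ky Fan's maximum principle [7] therefore give
$$|\sigma_i(c)-\sigma_i(\bar c)|\le\|B(c)-B(\bar c)\|,\tag{2}$$
$$\sum_{i=1}^j\sigma_i(c)=\max\Big\{\sum_{i=1}^j u_i^TB(c)u_i:\ u_1,\dots,u_j\text{ orthonormal}\Big\}.\tag{3}$$
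So each $g_j$ is Lipschitz and convex. A finite convex function has one-sided directional derivatives everywhere and is differentiable almost everywhere [16]. Hence the Jacobian $g'(c)$ exists on a dense set, and the directional derivative $g'(c;h)$ always exists. By convexity it satisfies, componentwise,
$$\frac{g(c)-g(c-th)}t\le g'(c;h)\le\frac{g(c+th)-g(c)}t,\qquad t>0.\tag{4}$$

The map $w$ is the sum of $(0,g(c))$ and the quadratic map $(\epsilon,\epsilon c)$. It therefore suffices to prove each of the next two lemmas with $g$ in place of $w$.

**Lemma 2.1** *For each $\bar z$ there is a constant $C$ such that*
$$\|w(\bar z)-w(z)-w'(z)(\bar z-z)\|\le C\|z-\bar z\|^2$$
*whenever $w$ is differentiable at $z$.*

**Proof:** Let $g$ be differentiable at $c$, and choose orthonormal $u_1,\dots,u_n$ with $B(c)u_i=\sigma_i(c)u_i$. By (3), the affine function $x\mapsto\sum_{i\le j}(u_i^TB(x)u_i-\sigma_i^*)$ lies below $g_j$ and equals it at $c$. It is thus the tangent of $g_j$ at $c$, and
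$$g_j(\bar c)-g_j(c)-g_j'(c)(\bar c-c)=\sum_{i=1}^j u_i^TN_iu_i,\qquad N_i:=\sigma_i(\bar c)I-B(\bar c).$$
By (2), the vector
$$N_iu_i=\big(\sigma_i(\bar c)-\sigma_i(c)\big)u_i+\big(B(c)-B(\bar c)\big)u_i$$
has norm at most $2\|B(c)-B(\bar c)\|$. Since $N_i$ is symmetric and $N_i=N_iN_i^\dagger N_i$,
$$|u_i^TN_iu_i|=|(N_iu_i)^TN_i^\dagger(N_iu_i)|\le4\|N_i^\dagger\|\,\|B(c)-B(\bar c)\|^2.$$
The lemma follows because $B$ is affine and $N_i$ does not depend on $c$. □

**Lemma 2.2** *For all $z$ and $d$, there are points $z_t$ at which $w$ is differentiable such that $z_t\to z$ and $w'(z_t)d\to w'(z;d)$ as $t\downarrow0$.*

**Proof:** Given $c$ and $h$, choose points $c_t=c+th+o(t)$ at which $g$ is differentiable. Since $g$ is Lipschitz, (4) at $c_t$ gives
$$\frac{g(c+th)-g(c)}t+o(1)\le g'(c_t)h\le\frac{g(c+2th)-g(c+th)}t+o(1).$$
Both bounds tend to $g'(c;h)$. □

**Remark 2.3** The statements of these lemmas are known. Lemma 2.1 is the strong semismoothness theorem of [19, 20], expressed at points of differentiability as in [18]. Lemma 2.2 is a case of a lemma of Qi [14]. The idea behind our proof of Lemma 2.1 is the classical second-order accuracy of Rayleigh quotients [13]. It is close in spirit to the treatment of multiple eigenvalues by Friedland, Nocedal and Overton [5], in which only the distance from an eigenvector to the limiting eigenspace matters.

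## 3 The regularized directional derivative-based Newton method

Put $\omega:=\frac12\|w\|^2$. For $d=(\Delta\epsilon,\Delta c)$,
$$\omega'(z;d)=w(z)^Tw'(z;d),\qquad w'(z;d)=\begin{bmatrix}\Delta\epsilon\\ g'(c;\Delta c)+\epsilon\,\Delta c+\Delta\epsilon\, c\end{bmatrix}.\tag{5}$$

**Algorithm I (Ma and Bai [9])**

**Step 0.** Choose $0<\lambda_1<\lambda_2<1$, $0<\eta<(1-\lambda_2)/(1+\lambda_2)$, and $z^0=(\epsilon^0,c^0)$ with $0<|\epsilon^0|<1$. Repeat Steps 1–3 for $k=0,1,\dots$

**Step 1.** Put $r_k:=\|w(z^k)\|$ and $\eta_k:=\min\{\eta,r_k\}$. Stop if $r_k=0$.

**Step 2.** Find $d^k=(\Delta\epsilon^k,\Delta c^k)$ with
$$\|w(z^k)+w'(z^k;d^k)\|\le\eta_kr_k,\tag{6}$$
$$\omega'(z^k;d^k)\le-\eta_k\|d^k\|^2.\tag{7}$$

**Step 3.** Put $z^{k+1}:=z^k+\alpha_kd^k$, where $\alpha_k>0$ satisfies
$$\omega(z^k+\alpha_kd^k)\le\omega(z^k)+\lambda_1\alpha_k\,\omega'(z^k;d^k),\tag{8}$$
$$\omega'(z^k+\alpha_kd^k;d^k)>\lambda_2\,\omega'(z^k;d^k).\tag{9}$$

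As in the theorems of [9], we assume throughout that the iteration produces an infinite sequence with $r_k>0$ for all $k$. For the rate of convergence we also use the following convention.

**(U)** *$\lambda_1<1/2$, and $\alpha_k=1$ is chosen whenever it satisfies (8) and (9).*

## 4 Convergence analysis

Let $\partial_Bw(\bar z)$ be the set of limits of Jacobians $w'(z)$ as $z\to\bar z$ through points of differentiability.

**Assumption 4.1** *The point $\bar z$ is a zero of $w$, and $\partial_Bw(\bar z)$ contains no singular matrix.*

**Lemma 4.2** *Under Assumption 4.1, there is a constant $\kappa>0$ such that, for all $z$ near $\bar z$ and all $d$,*
$$\|z+d-\bar z\|\le\kappa\big(\|w(z)+w'(z;d)\|+\|z-\bar z\|^2\big).\tag{10}$$

**Proof:** The Jacobians of $w$ are bounded near $\bar z$, and all their limits at $\bar z$ are nonsingular. By compactness, they have uniformly bounded inverses on an open neighborhood of $\bar z$. At points of differentiability in this neighborhood, (10) follows from Lemma 2.1 and the identity
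$$w'(z)(z+d-\bar z)=\big[w(z)+w'(z)d\big]+\big[w(\bar z)-w(z)-w'(z)(\bar z-z)\big].$$
At any other point of the neighborhood, apply (10) at the points $z_t$ of Lemma 2.2 and let $t\downarrow0$. □

**Lemma 4.3** *With $\mu:=\lambda_1(1-\eta)$, the iterates of Algorithm I satisfy*
$$|\omega'(z^k;d^k)+r_k^2|\le\eta_kr_k^2,\tag{11}$$
$$r_{k+1}^2\le(1-2\mu\alpha_k)\,r_k^2.\tag{12}$$

**Proof:** We have $\omega'(z^k;d^k)+r_k^2=w(z^k)^T\big(w(z^k)+w'(z^k;d^k)\big)$, so (6) gives (11), as in [9, Lemma 4.6]. Substituting (11) into (8) gives (12). □

The next theorem describes the global behavior of the method. It is not used in the proof of quadratic convergence.

**Theorem 4.4** *Let $\{z^k\}$ be an infinite sequence generated by Algorithm I.*

(a) *The sequence $\{r_k\}$ decreases strictly. In particular, $\{z^k\}$ is bounded if $\{z:\|w(z)\|\le r_0\}$ is bounded.*

(b) *Suppose that $r_k\not\to0$. Then $\sum\alpha_k<\infty$, $\{d^k\}$ is bounded, and $z^k$ converges to some $\bar z=(\bar\epsilon,\bar c)$. For every accumulation point $\bar h$ of $\{\Delta c^k\}$, the map $t\mapsto g(\bar c+t\bar h)$ is not differentiable at $t=0$.*

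(c) *An accumulation point $(\bar\epsilon,\bar c)$ of $\{z^k\}$ is a zero of $w$ if $\liminf\alpha_k>0$, or if $g$ is differentiable at $\bar c$. The latter holds when $A(\bar c)$ has distinct positive singular values.*

**Proof:** Part (a) follows from (12).

For (b), let $r_k\downarrow r>0$. Then (12) gives $\sum\alpha_k<\infty$, while (7) and (11) give $\min\{\eta,r\}\|d^k\|^2\le2r_0^2$. Hence $z^k$ converges. Suppose that $d^k\to\bar d$ along a subsequence, and that the $c$-component $\bar h$ of $\bar d$ makes $t\mapsto g(\bar c+t\bar h)$ differentiable at $0$. In (4), let first $(c,h)\to(\bar c,\bar h)$ and then $t\downarrow0$. This shows that $g'(\cdot\,;\cdot)$ is continuous at $(\bar c,\bar h)$. By (5), $\omega'(\cdot\,;\cdot)$ is continuous at $(\bar z,\bar d)$, so (11) yields
$$s:=\omega'(\bar z;\bar d)\le-(1-\eta)r^2<0.\tag{13}$$
But (9) yields $s\ge\lambda_2s$, a contradiction.

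Part (c) follows from (b). Its last sentence holds because distinct positive singular values are simple eigenvalues of $B(\bar c)$. □

We now prove the main theorem.

**Theorem 4.5** *Let $\{z^k\}$ be an infinite sequence generated by Algorithm I, with an accumulation point $\bar z$ that satisfies Assumption 4.1.*

(a) *The whole sequence converges to $\bar z$.*

(b) *If* (U) *holds, then $\alpha_k=1$ for all large $k$, and $\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2)$.*

**Proof:** Put $e_k:=\|z^k-\bar z\|$. Let $\mathcal B$ be a ball about $\bar z$, of radius at most $1/(2\kappa)$, on which (10) holds. For $z^k\in\mathcal B$, the choice $d=0$ in (10) gives $e_k\le2\kappa r_k$. The choice $d=d^k$, with (6) and $\eta_k\le r_k$, then gives
$$\|z^k+d^k-\bar z\|=O(r_k^2),\qquad\text{and hence}\qquad\|d^k\|=O(r_k).\tag{14}$$

By (12), $\alpha_k\le1/(2\mu)$ and $r_k$ decreases. Its limit is $\|w(\bar z)\|=0$. For $z^k\in\mathcal B$ we have $e_{k+1}\le e_k+\alpha_k\|d^k\|=O(r_k)$, so $z^{k+1}\in\mathcal B$ if $k$ is large. Infinitely many iterates lie in $\mathcal B$, so all but finitely many do, and $e_k\le2\kappa r_k\to0$. This proves (a).

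Since $w$ is Lipschitz near $\bar z$, (14) gives $\|w(z^k+d^k)\|=O(r_k^2)$ and $\|w'(z^k+d^k;d^k)\|=O(r_k)$. Together with (5) and (11), this shows that
$$\frac{\omega(z^k)}{r_k^2}=\frac12,\qquad\frac{\omega'(z^k;d^k)}{r_k^2}\to-1,\qquad\frac{\omega(z^k+d^k)}{r_k^2}\to0,\qquad\frac{\omega'(z^k+d^k;d^k)}{r_k^2}\to0.\tag{15}$$
Set the step equal to $1$ in (8) and (9), and divide by $r_k^2$. As $0<\frac12-\lambda_1$ and $0>-\lambda_2$, both conditions hold for large $k$. Then $\alpha_k=1$ by (U), and (14) gives $e_{k+1}=O(r_k^2)=O(e_k^2)$. □

**Remark 4.6** In [9], condition (9) is verified by comparing directional derivatives of $g$ at two nearby points, through the Lipschitz estimate [9, (27)]. No such comparison is needed at a zero, because the factor $w(z^k+d^k)$ in $\omega'(z^k+d^k;d^k)$ is already $O(r_k^2)$. The estimate itself can fail near a multiple singular value, since its constant depends on the gaps between singular values. The proof of [9, Theorem 4.7(c)] relies on the same estimate and breaks down there.

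## 5 The hybrid method

The second method of [9] replaces the Wolfe search by backtracking.

**Algorithm II (Ma and Bai [9])** Choose $\eta\in(0,1/2)$, $\rho\in(0,1)$, $\lambda\in(0,1-\eta)$ and any $z^0$. Proceed as in Algorithm I, but let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$\omega(z^k+\alpha d^k)-\omega(z^k)\le-\lambda\alpha r_k^2.\tag{16}$$

The search terminates, because (11) gives $\omega'(z^k;d^k)<-\lambda r_k^2$.

**Theorem 5.1** *Theorems 4.4 and 4.5 hold for Algorithm II, with* (U) *replaced by $\lambda<1/2$.*

**Proof:** The line search was used in three places. First, (12) now holds with $\mu=\lambda$. Second, if $\lambda<1/2$, then (15) shows that $\alpha=1$ satisfies (16) for large $k$.

Third, we must contradict (13). There $\alpha_k\to0$, so for large $k$ the step $\alpha_k/\rho$ violates (16). Since $\omega$ is locally Lipschitz, the left side of (16) equals $\int_0^\alpha\omega'(z^k+td^k;d^k)\,dt$. Hence $\omega'(z^k+t_kd^k;d^k)>-\lambda r_k^2$ for some $t_k\in[0,\alpha_k/\rho]$. In the limit, $s\ge-\lambda r^2>-(1-\eta)r^2$, contrary to (13). □

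Call $d^k$ *exact* if $w(z^k)+w'(z^k;d^k)=0$. Exact directions give $\epsilon^{k+1}=(1-\alpha_k)\epsilon^k$. The next result therefore covers every infinite run with exact directions that starts from $\epsilon^0=0$ or takes at least one unit step. It places no restriction on multiplicities.

**Theorem 5.2** *Let $\{z^k\}$ be an infinite sequence generated by Algorithm I or II. If $\epsilon^k=0$ and $d^k$ is exact for all large $k$, then $r_k\to0$. In particular, every accumulation point is a zero of $w$.*

**Proof:** Suppose not, and let $\bar c$ be as in Theorem 4.4(b). Write $h^k:=\Delta c^k$, and let $\sigma(c)$ and $\sigma^*$ be the vectors with entries $\sigma_i(c)$ and $\sigma_i^*$. For large $k$, exactness gives $\sigma'(c^k;h^k)=\sigma^*-\sigma(c^k)$.

Group the indices into blocks according to the value of $\sigma_i(\bar c)$. Let $P$ be the orthogonal projection of $\mathbb R^n$ that averages the entries in each block with positive value and annihilates the block with value zero. Put $Q:=I-P$. For $c$ near $\bar c$, the sum of the $\sigma_i(c)$ over a positive block equals
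$$\frac1{2\pi\mathrm i}\oint\zeta\operatorname{tr}(\zeta I-B(c))^{-1}\,d\zeta,$$
taken over a small fixed circle about the value of that block [8]. Thus $P\sigma$ is analytic near $\bar c$, and so is
$$q(c):=\|Q\sigma(c)\|^2=\operatorname{tr}\big(A(c)^TA(c)\big)-\|P\sigma(c)\|^2.$$

Since $q\ge0=q(\bar c)$, the Hessian $H$ of $q$ at $\bar c$ is positive semidefinite. If $\bar h^TH\bar h=0$, then $Q\sigma(\bar c+t\bar h)=o(t)$, so $t\mapsto g(\bar c+t\bar h)$ is differentiable at $0$. By Theorem 4.4(b), no accumulation point of the bounded sequence $\{h^k\}$ has this property. Hence $\liminf\,(h^k)^THh^k>0$.

Next, $\langle Q\sigma(c^k),\sigma^*\rangle\ge0$. On each positive block this is Chebyshev's sum inequality for two nonincreasing sequences, and on the zero block all terms are nonnegative. Therefore
$$q'(c^k)h^k=2\langle Q\sigma(c^k),\sigma^*-\sigma(c^k)\rangle\ge-2q(c^k).$$
Taylor's formula now gives the strict inequality $q(c^{k+1})>(1-2\alpha_k)q(c^k)$ for all large $k$. Since $\sum\alpha_k<\infty$, the numbers $q(c^k)$ are eventually bounded away from zero. This contradicts $q(c^k)\to q(\bar c)=0$. □

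## 6 Counterexamples

The first example shows that both halves of (U) are needed.

**Example 6.1** Let $m=n=1$, $A(c)=c$ and $\sigma_1^*=1$. Then $\mathcal D=\mathbb R$, and $w(\epsilon,c)=(\epsilon,\,c-1+\epsilon c)$ for $c>0$. Assumption 4.1 holds at $\bar z=(0,1)$.

At $z^k=(\epsilon^k,1)$ with $\epsilon^k\ne0$, the direction $d^k=(-(1+\eta_k)\epsilon^k,0)$ satisfies (6) and (7). With $\beta_k:=(1+\eta_k)\alpha_k$, we have $z^{k+1}=((1-\beta_k)\epsilon^k,1)$, and (8)–(9) reduce to
$$1-\lambda_2<\beta_k\le2(1-\lambda_1).$$
The choice $\beta_k=1-\lambda_1$ is always admissible. It gives $\alpha_k<1$ and $\epsilon^{k+1}=\lambda_1\epsilon^k$, so the convergence is only linear. Thus the preference for the unit step cannot be dropped.

If $\lambda_1\ge1/2$, the unit step is never admissible, so the same run respects that preference. Thus the bound on $\lambda_1$ cannot be dropped either.

Likewise, Algorithm II with $\lambda\ge1/2$ rejects every unit step along these directions. If $\rho(1+\eta)<1$, then $\beta_k\le\rho(1+\eta)<1$. The iterates converge to $\bar z$ by Theorem 5.1, but at best linearly.

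The second example disproves [9, Theorems 4.7(c) and 5.2(c)]. Those clauses assume an infinite run, a bounded initial level set, the density of $\mathcal D$, and the nonsingularity of all elements of $\partial_Bw$ at an accumulation point. They conclude that this point is a zero of $w$.

**Example 6.2** Let $m=n=2$, $c=(x,y)$, $A(c)=\operatorname{diag}(3,x)$ and $\sigma^*=(2,1)$. Then $\mathcal D=\{|x|\ne3\}$ is dense, and
$$w(\epsilon,x,y)=\big(\epsilon,\ \max\{3,|x|\}-2+\epsilon x,\ |x|+\epsilon y\big).$$
Take $z^0=(-\frac12,2,4)$, so that $r_0=\frac12$, and any admissible $\eta\le10^{-6}$.

*The level set.* On $\Omega:=\{z:\|w(z)\|\le\frac12\}$ we have $|\epsilon|\le\frac12$ and $\max\{3,|x|\}-\frac52\le|\epsilon||x|$. Together with the third component of $w$, these inequalities give
$$\tfrac16\le|\epsilon|\le\tfrac12,\qquad1\le|x|\le5,\qquad|y|\le33.\tag{17}$$
So $\Omega$ is compact and contains no zero of $w$. At each point of $\Omega$, every element of $\partial_Bw$ is lower triangular with diagonal $(1,\theta+\epsilon,\epsilon)$, where $\theta\in\{0,\operatorname{sgn}x\}$. All these matrices are nonsingular. It remains to show that both algorithms can run forever.

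*The directions.* Let $z\in\Omega$ with $|x|\ne3$. Put $\theta=0$ if $|x|<3$, and $\theta=\operatorname{sgn}x$ otherwise. The exact direction is
$$\Delta\epsilon=-\epsilon,\qquad\Delta x=-\frac{\max\{3,|x|\}-2}{\theta+\epsilon},\qquad\Delta y=-\frac{|x|+\Delta x\operatorname{sgn}x}{\epsilon}.$$
By (17), $|\Delta x|\le6$ and $|\Delta y|\le66$, so $\|d\|\le67$. Hence $\eta\|d\|^2<1/36\le\|w(z)\|^2$, and (7) holds. The unit step is always rejected, because it leads to $\epsilon=0$, outside $\Omega$. We need only keep the iterates off the planes $|x|=3$.

*Algorithm I.* Put $\psi(\alpha):=\omega(z+\alpha d)$. Since $\psi\ge0$ and $\psi'(0)<0$, there is a first $\bar\alpha>0$ with $\psi(\bar\alpha)=\psi(0)+\lambda_1\bar\alpha\psi'(0)$. Condition (8) holds on $(0,\bar\alpha)$. The mean of $\psi'$ on this interval is $\lambda_1\psi'(0)>\lambda_2\psi'(0)$, so (9) holds on a subset of positive measure. At most two of these steps lead to $|x|=3$. Choosing any other one at each iteration gives an infinite run.

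*Algorithm II.* Take $\lambda=10^{-4}$, $\eta=10^{-6}$ and $\rho=0.98=49/50$, values used in the experiments of [9]. Work in the ring of rational numbers with denominator prime to $7$. Each step is a positive power of $\rho$, and so is $0$ modulo $7$. By induction, $\epsilon^k\equiv-\frac12$ and $x^k\equiv2\pmod7$, since the denominators $\epsilon^k$ and $\theta+\epsilon^k$ then remain units. Thus $x^k\ne\pm3$, and the run is infinite.

In both cases the iterates accumulate in $\Omega$. All the hypotheses listed before the example hold, yet no accumulation point is a zero of $w$.

**Remark 6.3** The ISVP in Example 6.2 has no solution, but assuming solvability does not help. Replace the entry $3$ by $a:=3+\delta(y-4)$, where $\delta=7\cdot10^{-N}$ and $N$ is large. Now $a=2$, $x=1$ gives a solution. The value $r_0$ is unchanged, and $\Omega$ is still bounded because $\max\{|a|,|x|\}\le5$ on it.

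On the part $\Omega_0$ of $\Omega$ where $|y|\le200$, the bounds (17), the Jacobians of the smooth pieces and the bound on $\|d\|$ change by $O(\delta)$. So $\Omega_0$ contains no zero, its limiting Jacobians are nonsingular, and (7) still holds. Trial steps $\alpha\le1$ from $\Omega_0$ keep $|y|<200$. Hence the unit step is rejected, $\bar\alpha<1$, and the iterates stay in $\Omega_0$. The planes $|x|=a$ are avoided by the same two arguments, the second because $\delta\equiv0\pmod 7$.
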